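# The Exact Price of Corrupted Demonstrations in Offline Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study offline imitation of a possibly stochastic expert when an adversary rewrites an $\epsilon$-fraction of $N$ demonstrated state-action pairs. For any finite policy class $\Pi$, we construct an estimator whose mean squared total variation error is at most a constant arbitrarily close to $5/4$ times $\epsilon$, plus a term of order $\log|\Pi|/N$. The constant $5/4$ is optimal for every $\epsilon\le 1/2$, and no method that selects a member of $\Pi$ attains it. For the return, with effective horizon $H$, the corruption costs $2H^2\epsilon$, and the constant $2$ is optimal. The accompanying statistical term is $H^2\log|\Pi|/N$ for optimal experts and $H^{3/2}\sqrt{\log|\Pi|/N}$ for arbitrary experts and rewards. Both orders are minimax optimal. The estimator does not know $\epsilon$ and tolerates misspecification.

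## 1 Introduction

Behavior Cloning [17] fits a policy to recorded expert actions. It needs neither rewards nor access to the environment, but a few faulty records can mislead it. Liu, Tang, Li and Luo [1] modeled this by letting an adversary replace an $\epsilon$-fraction of the state-action pairs, and proposed a median-of-means tournament.

Write $d=\log(|\Pi|/\delta)$ and $H=1/(1-\gamma)$. The main theorem of [1] states a mean squared total variation error of $O(d/N+\tau)$. Here $\tau$ is the final value of the objective, which is described as having order $\epsilon$. The resulting sub-optimality is $O(H^2\sqrt{d/N+\tau})$.

Other tools give more. The $\rho$-estimators of [2, 3, 4] have squared Hellinger error $O(\epsilon+d/N)$, and total variation tournaments [5, 23] have error $O(\epsilon+\sqrt{d/N})$. Hellinger bounds also convert to the return with a better dependence on the horizon [11, 19]. However, for constant $\epsilon$ the error that remains with unlimited data is decided by the constant in front of $\epsilon$, which these results do not identify. For general stochastic experts, they also miss the right order of the sub-optimality. We ask:

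> *Exactly how much accuracy, and how much return, must an offline learner lose to an $\epsilon$-fraction of arbitrary outliers?*

The table gives the answer when $\Pi$ contains the expert. The parameter $\eta>0$ is arbitrarily small. The third column lists the orders that can be assembled from the tools above, ignoring logarithms.

| Quantity | Order in [1], with $\tau\asymp\epsilon$ | Order from other tools | This paper |
|---|---|---|---|
| Mean squared TV error | $\epsilon+d/N$ | $\epsilon+d/N$ | $(\frac54+\eta)\epsilon+O_\eta(d/N)$ |
| Sub-optimality, optimal expert | $H^2\sqrt{\epsilon+d/N}$ | $H^2(\epsilon+d/N)$ | $(2+\eta)H^2\epsilon+O_\eta(H^2d/N)$ |
| Sub-optimality, any expert | $H^2\sqrt{\epsilon+d/N}$ | $\min\{H^{3/2}\sqrt{\epsilon+d/N},\ H^2(\epsilon+\sqrt{d/N})\}$ | $(2+\eta)H^2\epsilon+O_\eta(H^{3/2}\sqrt{d/N})$ |

### 1.1 Main Contributions

- **(Algorithm)** We introduce Barycentric Behavior Cloning. It solves a zero-sum game and returns a mixture of statewise barycenters of policies from $\Pi$.
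- **(Theoretical guarantees)** We prove the three bounds in the table, with an additional approximation term when the expert lies outside $\Pi$. No bound depends on the number of states or actions. The bound on the policy distance allows dependent data.
- **(Optimality)** We prove that the constants $5/4$ and $2$, and the orders of both statistical terms for the return, cannot be improved.

The optimal constants are an information-theoretic result, since the game is far too large to solve in practice. A tournament with $|\Pi|^2$ comparisons attains the same orders.

**Notation.** The letter $C$ denotes absolute constants. For functions on actions, $\langle p,f\rangle=\sum_ap(a)f(a)$ and $\operatorname{osc}f=\max f-\min f$. For distributions, $\mathbb E_pf=\langle p,f\rangle$ and $\mathrm{TV}(q,p)=\frac12\|q-p\|_1$. We abbreviate $\pi(\cdot|s)$ to $\pi(s)$.

**Outline.** Section 2 gives the model, Section 3 the algorithm and Section 4 the results. Section 5 discusses earlier work. The proofs are in Appendix A.

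## 2 Problem Setup

### 2.1 Reinforcement Learning and Imitation Learning

**Markov decision process.** An MDP has a Borel state space $\mathcal S$, an action space $\mathcal A$, a transition kernel, an initial law $\mu_0$, a reward $r:\mathcal S\times\mathcal A\to[0,1]$ and a discount $\gamma\in(0,1)$. We take $\mathcal A$ finite. Appendix A.5 reduces Borel action spaces to this case.

A policy $\pi$ has return $J_\pi=\mathbb E_\pi\sum_{t\ge0}\gamma^tr(s_t,a_t)$ and value functions $V^\pi,Q^\pi$. Its visitation distribution is $\rho_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathrm{Law}_\pi(s_t,a_t)$, and we use the same symbol for the state marginal.

**Imitation learning.** The learner has demonstrations of an expert $\pi_E$ and a finite class $\Pi$ with $|\Pi|\ge2$. It knows neither the transitions nor the reward, and it outputs a stationary policy.

The expert is *optimal* if $Q^{\pi_E}(s,a)\le V^{\pi_E}(s)$ for all $s,a$. For other experts we control all rewards at once, through
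$$\mathrm{Gap}(\pi)=\sup_r\,(J_{\pi_E}-J_\pi)=H\cdot\mathrm{TV}(\rho_\pi,\rho_{\pi_E}).$$

### 2.2 Learning from corrupted demonstrations

We use the corruption model of [1] and make the permitted dependence explicit.

**Definition 2.1 (Corrupted demonstrations).** The clean pairs $(s_i^*,a_i^*)_{i\le N}$ are adapted to a filtration $(\mathcal F_i)$. Given $\mathcal F_{i-1}$, the state $s_i^*$ has law $\nu_i$, and then $a_i^*\sim\pi_E(s_i^*)$. An adversary inspects the whole sequence and replaces at most $\epsilon N$ pairs by arbitrary pairs. The learner receives the result, $\mathcal D=(s_i,a_i)_{i\le N}$.

Put $\bar\rho=\frac1N\sum_i\nu_i$. For independent draws from $\rho_{\pi_E}$ we have $\bar\rho=\rho_{\pi_E}$. The approximation error is
$$\alpha=\min_{\pi\in\Pi}\mathbb E_{s\sim\bar\rho}\,\mathrm{TV}(\pi(s),\pi_E(s)).$$
It vanishes under the assumption $\pi_E\in\Pi$ made in [1].

## 3 Our Algorithm

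The algorithm takes one of two losses on $\Delta(\mathcal A)$. For the policy distance we use
$$\ell^{\rm sq}(q,p)=\mathrm{TV}(q,p)^2=\max_{u\in[0,1]^{\mathcal A}}\big\{2\langle q-p,u\rangle-\|u\|_\infty^2\big\}.$$
For the return we fix $\beta\ge2$, let $M_u(x,y)=(ux^\beta+(1-u)y^\beta)^{1/\beta}$, and use
$$\ell^{\beta}(q,p)=\max_{u\in[0,1]}\Big\{\sum_aM_u(q(a),p(a))-1\Big\}.$$
This is a monotone function of Sibson's information radius [21], maximized over the weights. It penalizes relative errors below $1/\beta$ quadratically and larger ones linearly.

In either case, write $\ell$ for the loss and $\phi_u(q,p)$ for the expression in braces. The latter is continuous, convex in $q$ and concave in $u$.

### 3.1 Barycentric Behavior Cloning

**Barycenters and scores.** Let $P$ be a finite multiset of distributions with multiplicities $n_p$. By the minimax theorem, $\sum_pn_p\phi_{u_p}(q,p)$ has a saddle point $(q_P,(u_p))$ with $q_P\in\Delta(\mathcal A)$. We fix one for each multiset. The choice can be made Borel, because the saddle points form a compact-valued map with closed graph.

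The *barycenter* $q_P$ minimizes $\sum_pn_p\ell(q,p)$, and $\phi_{u_p}(q_P,p)=\ell(q_P,p)$ for each $p\in P$. The *score* of $p\in P$ is
$$\zeta_{P,p}(a)=\langle q_P,f\rangle-f(a),\qquad f=\begin{cases}u_p&\text{for }\ell^{\rm sq},\\ \nabla_q\phi_{u_p}(q_P,p)&\text{for }\ell^\beta,\end{cases}$$
with one-sided derivatives at the boundary.

Whatever action is observed, the scores sum to at most zero. If the action is drawn from $p$, the score of $p$ has mean at least $\ell(q_P,p)$. The scores lie in $[-\frac14,1]$ for $\ell^{\rm sq}$ and in $[-1,1]$ for $\ell^\beta$. The lengths of these intervals are the constants $5/4$ and $2$.

**A pairwise test.** We also use the antisymmetric statistic $Y_{p',p}(a)=\langle p'+p,g\rangle-2g(a)$, where
$$g(a)=\operatorname{sign}(p'(a)-p(a))\cdot\begin{cases}\frac12\mathrm{TV}(p',p)&\text{for }\ell^{\rm sq},\\[2pt] \min\Big\{1,\dfrac{\beta|p'(a)-p(a)|}{\max\{p'(a),p(a)\}}\Big\}&\text{for }\ell^\beta,\end{cases}$$
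and $g(a)=0$ when $p'(a)=p(a)$.

**The payoff.** Fix $\eta\in(0,\frac1{10}]$ and $k=\lceil(1536/\eta^2)^4\rceil$. Given a tuple $P=(p_1,\dots,p_k)$ and a challenger $p$, let $P+p$ be the multiset of all $k+1$ distributions. Set
$$\sigma=\ell(q_P,p)-\ell(q_{P+p},p),\qquad\theta=\min\{1,\sigma/\eta\},$$
$$Z_{P,p}(a)=(1-\theta)\,\zeta_{P+p,p}(a)+\theta(1+\eta)+\eta\big(2Y_{p_1,p}(a)-\ell(p_1,p)\big).\tag{1}$$

The score in (1) tests $q_{P+p}$, but the learner must commit to $q_P$ before the challenger is known. The weight $\theta$ corrects for this while widening the range by only $\eta$. The last term pays for the correction.

**Definition 3.1 (Barycentric Behavior Cloning).** For $\boldsymbol\pi\in\Pi^k$, write $\boldsymbol\pi(s)=(\pi_1(s),\dots,\pi_k(s))$. Compute
$$\hat\mu\in\arg\min_{\mu\in\Delta(\Pi^k)}\ \max_{\pi\in\Pi}\ \mathbb E_{\boldsymbol\pi\sim\mu}\ \frac1N\sum_{i=1}^NZ_{\boldsymbol\pi(s_i),\pi(s_i)}(a_i),\tag{2}$$
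and return $\hat\pi(s)=\mathbb E_{\boldsymbol\pi\sim\hat\mu}\,q_{\boldsymbol\pi(s)}$.

**Algorithm design.** Problem (2) is a linear program with about $|\Pi|^k$ variables. If constant factors are unimportant, one can use the tournament
$$\tilde\pi\in\arg\min_{\pi'\in\Pi}\max_{\pi\in\Pi}\frac1N\sum_{i=1}^NY_{\pi'(s_i),\pi(s_i)}(a_i),\tag{3}$$
which takes $O(|\Pi|^2N|\mathcal A|)$ operations. Neither method uses $\epsilon$.

## 4 Theoretical Analysis

Throughout, $\mathcal D$ follows Definition 2.1, $\delta\in(0,1)$ and $\eta\in(0,\frac1{10}]$.

### 4.1 The upper bound for the policy distance

**Theorem 4.1.** Run Definition 3.1 with $\ell^{\rm sq}$. With probability at least $1-\delta$,
$$\mathbb E_{s\sim\bar\rho}\,\mathrm{TV}(\hat\pi(s),\pi_E(s))^2\le\Big(\frac54+C\eta\Big)\epsilon+C\alpha+\frac{C}{\eta^{9}}\cdot\frac dN.$$

This replaces the term $O(\tau)$ in [1, Theorem 4.1] by an explicit quantity, which Theorem 4.3 shows is the best possible.

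**Remark 4.1.** We compare with the intended reading $\tau\asymp\epsilon$ of [1], because that bound can fail if $\tau$ is literally the attained objective. Take one state, two actions, batch size one and clean data. Let $\Pi=\{\pi_E,\pi\}$ give the first action probabilities $0.6$ and $0.9$. Whenever most samples show that action, the median-of-means tournament returns $\pi$ with objective zero, while the squared error is $0.09$. Our proofs use no result of [1].

### 4.2 The upper bound for the sub-optimality

**Theorem 4.2.** Suppose $\bar\rho=\rho_{\pi_E}$, and run Definition 3.1 with $\ell^\beta$. Each of the following holds with probability at least $1-\delta$.

(a) If the expert is optimal and $\beta=1+\frac2\eta\log\frac1\eta$, then
$$J_{\pi_E}-J_{\hat\pi}\le(2+C\eta)H^2(\epsilon+\alpha)+\frac C{\eta^{11}}\cdot\frac{H^2d}N.$$

(b) For any expert, if $\beta=\max\{2,\eta^4\sqrt{N/(Hd)}\}$, then
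$$\mathrm{Gap}(\hat\pi)\le(2+C\eta)H^2(\epsilon+\alpha)+\frac C{\eta^5}\,H^{3/2}\sqrt{\frac dN}.$$

Part (a) removes the square root from the bound of [1], and it covers stochastic optimal experts. Part (b) improves on the known orders by a power of the horizon. For example, take $\alpha=0$, $\epsilon=H^{-2}$ and $N\asymp H^3d$. The bound of [1] then has order $H$, and both other bounds in the table have order $\sqrt H$. Part (b) gives $O(1)$.

**Proposition 4.1.** If $\pi_E\in\Pi$, the tournament (3), with the same losses, satisfies Theorems 4.1 and 4.2 for $\eta=\frac1{10}$, up to absolute constant factors.

### 4.3 The lower bounds

Below, $\pi_E\in\Pi$ and the clean pairs are independent draws from $\rho_{\pi_E}$. The *minimax risk* of a class is the infimum over learners of the largest expected error over MDPs, experts and adversaries. Learners may randomize and may know $\epsilon$ and $\gamma$.

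**Theorem 4.3.** Let $\gamma\in(0,1)$. In (a) and (b), let $\epsilon\in(0,\frac12]$.

(a) For each $K\ge2$, there is a class of size $2K$ whose minimax risk in mean squared total variation has $\liminf_{N\to\infty}$ at least $\big(\frac14+(1-\frac1K)^2\big)\epsilon$. For learners that return a member of $\Pi$, it is at least $(\frac32-\frac1K)\epsilon$.

(b) There is a finite class whose minimax sub-optimality, over optimal experts, has $\liminf_{N\to\infty}$ at least $2H^2\epsilon(1-5H\epsilon)$.

(c) For all $n,N\ge1$, there is a class of size $2^n$ whose minimax sub-optimality, over optimal experts and with $\epsilon=0$, is at least $\frac1{16}\min\{H,H^2n/N\}$.

(d) For all $n,N\ge1$, there is a class of size $2^n$ whose minimax risk for $\mathrm{Gap}$, with $\epsilon=0$, is at least $\frac1{96}\min\{H,H^{3/2}\sqrt{n/N}\}$.

By Theorem 4.1 and part (a), the supremum over finite classes of the limiting minimax policy error is **exactly $5\epsilon/4$ for every $\epsilon\le\frac12$**. Median-of-means tournaments and $\rho$-estimators over $\Pi$ cannot reach this value, since they return a member of $\Pi$.

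Letting $\epsilon\to0$ in part (b) shows that the constant $2$ cannot be lowered for any $\gamma$. Applying it at level $\min\{\epsilon,1/(10H)\}$ gives the lower bound $\min\{H^2\epsilon,H/10\}$ for all $\epsilon$. Together with (c) and (d), this matches the dependence of Theorem 4.2 on $\epsilon$, $H$, $N$ and $\log|\Pi|$, up to the trivial cap $H$. Part (d) concerns the worst reward, and we do not claim it for a reward fixed in advance.

## 5 Related Work

**Imitation learning.** Compounding error and its lower bounds are studied in [18, 20], whose absorbing-state constructions we reuse. Theorem 4.3(c) is a version of the lower bound in [18], included for completeness. Foster, Block and Misra [11] analyze cloning through the Hellinger distance between trajectories. Rohatgi et al. [19] apply $\rho$-estimation to misspecified experts. Sriraman et al. [22] study noisy actions that are executed in the environment, whereas here only the records change.

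**Robust estimation.** The order $\epsilon+d/N$ in Theorem 4.1 is known for independent data from $\rho$-estimation [2, 3, 4]. The new part of that theorem is its optimal constant. Our pairwise statistic is modeled on the clipped tests of Huber [13] and the centered tests of Baraud [5]. The exponential moment argument is standard [24].

**Optimal constants.** The closest work is by Blanc [6]. For deterministic binary labels under the nasty noise of [9], he shows that the optimal classification error is $3\epsilon/2$. We borrow his plan of defining a linear payoff, applying the minimax theorem, and returning a mixture of aggregates of a few hypotheses. His aggregates are majority votes. For a stochastic expert, a single action does not reveal whether a policy is right, and our scores and stability lemma address this difficulty. Our corruption lower bounds use indistinguishability arguments in the spirit of [6, 9].

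For estimating one distribution, Bousquet, Kane and Moran [7] showed that leaving the class improves the approximation factor from $3$ to $2$; see also [14]. That problem has no states for the adversary to corrupt.

**Tools.** The metric and Hilbertian properties of power-mean divergences are known [12, 16], and we rederive the identity that we need. Lemma A.3 is an average stability statement in the tradition of [8]. Lemma A.6 has the shape of advanced composition in differential privacy [10].

### 5.1 Summary and Future Works

We identified the leading constants of the cost of corruption, for both the policy distance and the return, together with the optimal statistical orders. We did not optimize the powers of $1/\eta$. It remains open whether a practical algorithm attains the constants, and what the exact loss in return is when $H\epsilon$ has order one.

## Appendix A Proofs

We treat the two losses together, with $(c,B)=(\frac54,1)$ for $\ell^{\rm sq}$ and $(c,B)=(2,\beta)$ for $\ell^\beta$. We start with two facts about power means.

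**Derivatives.** The function $x\mapsto M_u(x,y)$ is convex and continuously differentiable on $[0,\infty)$. Its derivative $F=F_u(x,y)$ equals $u^{1/\beta}$ if $y=0$ or $u=1$, and equals $u(x/M_u)^{\beta-1}$ otherwise. We claim that
$$0\le F\le1,\qquad(x-y)(F-u)\ge0,\qquad y\,|F-u|\le(\beta-1)|x-y|.\tag{4}$$
The first bound follows from $u^{1/\beta}x\le M_u$. The others are immediate if $y=0$ or $u=1$. Otherwise, rescale to $y=1$.

- If $x\ge1$, then $1\le M_u\le x$, so $u\le F\le ux^{\beta-1}$. Hence $F-u\le F(1-x^{1-\beta})\le(\beta-1)(x-1)$.
- If $x\le1$, then $x\le M_u\le1$, so $ux^{\beta-1}\le F\le u$. Hence $u-F\le1-x^{\beta-1}\le(\beta-1)(1-x)$.

**A Hilbert space embedding.** For $x\ge0$ and $z>0$, put $G_x(z)=e^{-(x/z)^\beta}$. Then $\int_0^\infty(1-G_x)\,dz=Ix$ for a constant $I\in(0,\infty)$. Moreover, $G_xG_y=G_{(x^\beta+y^\beta)^{1/\beta}}$ and
$$(G_x-G_y)^2=2(1-G_xG_y)-(1-G_x^2)-(1-G_y^2).$$
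Therefore the map $\Phi(x)=\big((1-G_{x_a})/\sqrt{2I}\big)_a$, from $[0,\infty)^{\mathcal A}$ to $L^2(0,\infty)^{\mathcal A}$, satisfies
$$\|\Phi(x)-\Phi(y)\|^2=\sum_a\Big[(x_a^\beta+y_a^\beta)^{1/\beta}-2^{1/\beta-1}(x_a+y_a)\Big].\tag{5}$$

**Lemma A.1.** Both losses are symmetric, take values in $[0,1]$, are convex in each argument, and satisfy
$$\ell(q,m)\le4\ell(q,p)+4\ell(p,m).\tag{6}$$
In each argument, $\ell^{\rm sq}$ is $2$-Lipschitz and $\ell^\beta$ is $1$-Lipschitz for $\mathrm{TV}$.

*Proof.* The claims are clear for $\ell^{\rm sq}$. For $\ell^\beta$, symmetry follows from $u\mapsto1-u$, and convexity follows from that of $\phi_u$. We have $\phi_u\ge0$ because $M_u(x,y)\ge ux+(1-u)y$.

The gradient of $\phi_u$ lies in $[0,1]^{\mathcal A}$, which gives the Lipschitz bound. Since $\phi_u(p,p)=0$, it also gives $\ell^\beta\le1$.

Concavity in $u$ gives $\phi_{1/2}\ge\frac12(\phi_u+\phi_{1-u})$, so $\phi_{1/2}\le\ell^\beta\le2\phi_{1/2}$. By (5), $2^{1/\beta}\phi_{1/2}(q,p)=\|\Phi(q)-\Phi(p)\|^2$. Inequality (6) follows. ∎

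**Lemma A.2.** Let $P$ be a multiset, $p\in P$ and $\zeta=\zeta_{P,p}$. Let $Y=Y_{p',p}$ for any distribution $p'$.

1. $\sum_{m\in P}n_m\zeta_{P,m}(a)\le0$ for every $a$.
2. $1-c\le\zeta\le1$ and $\operatorname{osc}\zeta\le1$.
3. $\mathbb E_p\zeta\ge\ell(q_P,p)$ and $\mathbb E_p\zeta^2\le B\,\mathbb E_p\zeta$.
4. $|Y|\le4$, $\operatorname{osc}Y\le4$, $\mathbb E_pY\ge\ell(p',p)$ and $\mathbb E_pY^2\le5B\,\mathbb E_pY$.

*Proof.* Write $q=q_P$. It minimizes $\sum_mn_m\phi_{u_m}(\cdot,m)$ on the simplex, so the derivative toward the point mass at $a$ is nonnegative. This is item 1.

Since $f\in[0,1]^{\mathcal A}$ and $|g|\le1$, we have $|\zeta|,\operatorname{osc}\zeta\le1$ and $|Y|,\operatorname{osc}Y\le4$. Also $\mathbb E_p\zeta=\langle q-p,f\rangle$ and $\mathbb E_pY=\langle p'-p,g\rangle$.

*The loss $\ell^{\rm sq}$.* Put $b=\mathrm{TV}(q,p)$. As $f\ge0$ attains the maximum,
$$b^2=2\langle q-p,f\rangle-\|f\|_\infty^2\le2b\|f\|_\infty-\|f\|_\infty^2.$$
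This forces $\|f\|_\infty=b$ and $\langle q-p,f\rangle=b^2$. Thus $\mathbb E_p\zeta=b^2$ and $|\zeta|\le b$. Furthermore $\langle q,f\rangle\ge b^2$, so $\zeta\ge b^2-b\ge-\frac14$. For item 4, note that $\mathbb E_pY=\mathrm{TV}(p',p)^2$ and $|Y|\le2\mathrm{TV}(p',p)$.

*The loss $\ell^\beta$.* Put $u=u_p$. Convexity gives $\langle q-p,f\rangle\ge\phi_u(q,p)-\phi_u(p,p)=\ell(q,p)$. By (4),
$$\operatorname{Var}_pf\le\sum_ap(a)(f(a)-u)^2\le(\beta-1)\langle q-p,f\rangle.$$
Adding $(\mathbb E_p\zeta)^2\le\mathbb E_p\zeta$ proves item 3.

For any $u$, convexity and (4) give
$$M_u(x,y)-ux-(1-u)y\le(x-y)(F-u)\le|x-y|\min\{1,\beta|x-y|/y\}.$$
The left side is invariant under $(x,y,u)\mapsto(y,x,1-u)$, so the denominator may be replaced by $\max\{x,y\}$. Summing over actions gives $\ell(p',p)\le\mathbb E_pY$. Finally, $pg^2\le\beta(p'-p)g$ pointwise and $\mathbb E_pY\le2$. Hence
$$\mathbb E_pY^2=4\operatorname{Var}_pg+(\mathbb E_pY)^2\le(4\beta+2)\mathbb E_pY\le5\beta\,\mathbb E_pY.\qquad∎$$

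The next lemma bounds the effect of one extra point on a barycenter. The bound is relative to the spread of the points and does not involve $|\mathcal A|$.

**Lemma A.3.** We always have $\sigma\ge0$. If $p_1,\dots,p_k,p$ are i.i.d. from a finitely supported law on $\Delta(\mathcal A)$, then
$$\mathbb E\sigma\le512\,k^{-1/4}\,\mathbb E\ell(p_1,p).$$

*Proof.* Write $q^+=q_{P+p}$. The optimality of $q^+$ and then of $q_P$ gives
$$\sigma\ge\sum_j\ell(q^+,p_j)-\sum_j\ell(q_P,p_j)\ge0.$$

*Symmetrization.* By exchangeability,
$$\mathbb E\ell(q^+,p)=\mathbb E\frac1k\sum_j\ell(q^+,p_j)\ge\mathbb E\frac1k\sum_j\ell(q_P,p_j).$$
Draw further independent copies $m,p_1',\dots,p_k'$. Then
$$\mathbb E\sigma\le\mathbb E\frac1k\sum_j\big[\ell(q_P,p_j')-\ell(q_P,p_j)\big].$$
Define
$$R=\frac8k\sum_j\big[\ell(p_j,m)+\ell(p_j',m)\big],\qquad\mathcal K=\{q:\ell(q,m)\le R\}.$$
Averaging (6) over the $p_j$ and using the optimality of $q_P$ gives $\ell(q_P,m)\le\frac8k\sum_j\ell(p_j,m)$. So $q_P\in\mathcal K$.

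The set $\mathcal K$ is unchanged when any $p_j$ is swapped with $p_j'$. With independent uniform signs $\xi_j$, it follows that
$$\mathbb E\sigma\le2\,\mathbb E\operatorname{Rad}(\ell),\qquad\operatorname{Rad}(h)=\mathbb E_\xi\sup_{q\in\mathcal K}\frac1k\sum_j\xi_jh(q,p_j).$$
Since $\mathbb ER=16\,\mathbb E\ell(p_1,p)$, it suffices to prove $\operatorname{Rad}(\ell)\le16Rk^{-1/4}$.

We use the Ledoux–Talagrand contraction inequality in the form given in [15]. If $|h_j(q)-h_j(q')|\le|\tilde h_j(q)-\tilde h_j(q')|$ for all $j,q,q'$, then $\mathbb E\sup_q\sum_j\xi_jh_j(q)\le\mathbb E\sup_q\sum_j\xi_j\tilde h_j(q)$.

*The loss $\ell^{\rm sq}$.* The map $\Phi_0(p)=(\mathbf 1_{[0,p(a)]}/\sqrt2)_a$ satisfies $\mathrm{TV}(q,p)=\|\Phi_0(q)-\Phi_0(p)\|^2$. Put
$$v=\Phi_0(q)-\Phi_0(m),\qquad x_j=\Phi_0(p_j)-\Phi_0(m),\qquad b_j=\|x_j\|^2.$$
On $\mathcal K$ we have $\|v\|^2\le\sqrt R$ and $\mathrm{TV}(q,p_j)\le\sqrt R+b_j$. On this range, squaring is Lipschitz with constant $L_j=2(\sqrt R+b_j)$.

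From $\sum_jb_j^2\le kR$ we get $\sum_jL_j^2\le16kR$ and $\max_jb_j\le\sqrt{kR}$. Contraction and Cauchy–Schwarz now give
$$\begin{aligned}\operatorname{Rad}(\ell)&\le\frac1k\,\mathbb E_\xi\sup_{q\in\mathcal K}\sum_j\xi_jL_j\big(\|v\|^2+b_j-2\langle v,x_j\rangle\big)\\&\le\frac{\sqrt R}k\Big(\sum_jL_j^2\Big)^{1/2}+\frac{2R^{1/4}}k\Big(\sum_jL_j^2b_j\Big)^{1/2}\le\frac{4R}{\sqrt k}+\frac{8R}{k^{1/4}}.\end{aligned}$$

*The loss $\ell^\beta$.* Fix $u$. By (5), $\phi_u(q,p)$ differs from $\|\Phi(u^{1/\beta}q)-\Phi((1-u)^{1/\beta}p)\|^2$ by a constant independent of $q,p$. Since $\phi_u(m,m)=0$,
$$\phi_u(q,p_j)=\phi_u(q,m)+\phi_u(m,p_j)-2\langle v,x_j\rangle,$$
where now
$$v=\Phi(u^{1/\beta}q)-\Phi(u^{1/\beta}m),\qquad x_j=\Phi((1-u)^{1/\beta}p_j)-\Phi((1-u)^{1/\beta}m).$$
The right side of (5) is homogeneous of degree one. So on $\mathcal K$ we have $\|v\|^2\le2^{1/\beta}\ell(q,m)\le\sqrt2R$, and likewise $\sum_j\|x_j\|^2\le\sqrt2kR$. Also $0\le\phi_u(q,m)\le R$. Therefore
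$$\operatorname{Rad}(\phi_u)\le(1+2\sqrt2)R/\sqrt k\le4R/\sqrt k.$$

Let $n=\lceil2k^{1/4}\rceil$ and $h=\max_{0<i<n}\phi_{i/n}$. The identity $\max\{x,y\}=\frac12(x+y+|x-y|)$ and contraction show that $\operatorname{Rad}$ of a maximum is at most the sum of the individual values. Thus $\operatorname{Rad}(h)\le4(n-1)R/\sqrt k\le8Rk^{-1/4}$.

The function $u\mapsto\phi_u$ is concave, nonnegative and zero at both endpoints. If a maximizer $u^*$ is at most $\frac12$, a grid point $u\in[u^*,u^*+\frac1n]$ has
$$\phi_u\ge\frac{1-u}{1-u^*}\,\ell\ge\Big(1-\frac2n\Big)\ell.$$
The other case is symmetric, so $0\le\ell-h\le2\ell/n$. By (6), $\frac1k\sum_j\ell(q,p_j)\le8R$ on $\mathcal K$. Hence $\operatorname{Rad}(\ell)\le\operatorname{Rad}(h)+16R/n\le16Rk^{-1/4}$. ∎

**Lemma A.4.** The payoff $Z=Z_{P,p}$ has the following properties.

1. If $p_1,\dots,p_k,p$ are i.i.d. as in Lemma A.3, then $\mathbb EZ(a)\le0$ for every fixed $a$.
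2. $1-c-9\eta\le Z\le1+9\eta$ and $\operatorname{osc}Z\le1+8\eta$.
3. For all $P$ and $p$, $\mathbb E_pZ\ge\ell(q_P,p)$ and $\mathbb E_pZ^2\le4B\,\mathbb E_pZ$.

*Proof.* Write $Z=W+\eta U$, where
$$\zeta=\zeta_{P+p,p},\qquad W=\zeta+\theta(1+\eta-\zeta),\qquad Y=Y_{p_1,p},\qquad U=2Y-\ell(p_1,p).$$
Item 2 follows from the ranges in Lemma A.2.

For item 1, exchangeability and Lemma A.2(1) give $\mathbb E\zeta(a)\le0$. We have $W\le\zeta+3\sigma/\eta$, so Lemma A.3 and the choice of $k$ give $\mathbb EW(a)\le\eta\,\mathbb E\ell(p_1,p)$. Antisymmetry of $Y$ gives $\mathbb EU(a)=-\mathbb E\ell(p_1,p)$. Hence $\mathbb EZ(a)\le0$.

For item 3, if $\theta<1$ then $\mathbb E_pW\ge\ell(q_{P+p},p)+\theta\eta=\ell(q_P,p)$. If $\theta=1$, then $W=1+\eta\ge\ell(q_P,p)$. Also $\mathbb E_pU\ge\mathbb E_pY\ge\ell(p_1,p)\ge0$. This proves the bound on the mean. Next,
$$\mathbb E_pW^2\le(1-\theta)\mathbb E_p\zeta^2+\theta(1+\eta)^2\le2B\,\mathbb E_pW,\qquad\mathbb E_pU^2\le4\mathbb E_pY^2\le20B\,\mathbb E_pU.$$
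Since $\eta\le\frac1{10}$, we conclude that $\mathbb E_pZ^2\le4B\,\mathbb E_pW+40B\eta^2\,\mathbb E_pU\le4B\,\mathbb E_pZ$. ∎

**Lemma A.5.** With probability at least $1-\delta$, every $\pi\in\Pi$ satisfies
$$(1-\eta)\,\mathbb E_{\bar\rho}\,\ell(\hat\pi(s),\pi(s))\le(c+18\eta)\epsilon+(1+10\eta)\,\mathbb E_{\bar\rho}\mathrm{TV}(\pi(s),\pi_E(s))+\frac{4B(k+1)d}{\eta N}.$$

*Proof.* *The value of the game.* Against any mixed challenger $w\in\Delta(\Pi)$, the strategy $\mu=w^{\otimes k}$ has expected payoff at most zero on each pair of $\mathcal D$, by Lemma A.4(1). By the minimax theorem, the value of (2) is at most zero for every data set.

*The clean data.* Fix $\boldsymbol\pi\in\Pi^k$ and $\pi\in\Pi$. Write $Z(s,a)=Z_{\boldsymbol\pi(s),\pi(s)}(a)$ and $\lambda=\eta/(4B)$. We have $|Z|\le2$, and $z\mapsto z-\lambda z^2$ is $(1+\eta)$-Lipschitz on $[-2,2]$. So at each state,
$$\operatorname{osc}(Z-\lambda Z^2)\le(1+\eta)(1+8\eta)\le1+10\eta.$$
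Changing the action law from $\pi(s)$ to $\pi_E(s)$ and using Lemma A.4(3) gives
$$\mathbb E_{\pi_E(s)}[Z-\lambda Z^2]\ge\psi(s):=(1-\eta)\,\ell(q_{\boldsymbol\pi(s)},\pi(s))-(1+10\eta)\mathrm{TV}(\pi(s),\pi_E(s)).$$
Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,
$$\mathbb E\big[e^{-\lambda Z(s_i^*,a_i^*)}\mid\mathcal F_{i-1}\big]\le1-\lambda\mathbb E_{\nu_i}\psi\le e^{-\lambda\mathbb E_{\nu_i}\psi}.$$
Thus $\exp\big(\lambda\sum_i[\mathbb E_{\nu_i}\psi-Z(s_i^*,a_i^*)]\big)$ has mean at most one. Apply Markov's inequality and a union bound over $\Pi^{k+1}$. With probability at least $1-\delta$, for all $(\boldsymbol\pi,\pi)$,
$$\mathbb E_{\bar\rho}\psi\le\frac1N\sum_iZ(s_i^*,a_i^*)+\frac{(k+1)d}{\lambda N}.$$

*The corruption.* By Lemma A.4(2), replacing the clean pairs by $\mathcal D$ changes the empirical average by at most $(c+18\eta)\epsilon$. Now average over $\boldsymbol\pi\sim\hat\mu$. The empirical term on $\mathcal D$ is at most zero by the first step. Convexity gives $\ell(\hat\pi(s),\pi(s))\le\mathbb E_{\hat\mu}\ell(q_{\boldsymbol\pi(s)},\pi(s))$, which completes the proof. ∎

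### A.1 Proof of Theorem 4.1

Apply Lemma A.5 with $(c,B)=(\frac54,1)$ to a policy $\pi$ attaining $\alpha$, and use $k+1\le C\eta^{-8}$. By Lemma A.1, replacing $\pi$ by $\pi_E$ in the loss costs at most $2\alpha$. ∎

### A.2 Proof of Theorem 4.2

We first show how $\ell^\beta$ accumulates along a trajectory.

**Lemma A.6.** Let $\pi$ be any policy and $L=\mathbb E_{s\sim\rho_{\pi_E}}\ell^\beta(\pi(s),\pi_E(s))$. Then
$$\mathrm{Gap}(\pi)\le\frac1{1-\eta}\Big(H^2L+\frac{H\log(1/\eta)}\beta\Big).\tag{7}$$
If the expert is optimal and $\beta\ge1+\frac2\eta\log\frac1\eta$, then
$$J_{\pi_E}-J_\pi\le\frac{H^2L}{(1-\eta)(1-2\eta)}.\tag{8}$$

*Proof.* Unmarked expectations refer to a trajectory of the policy $\frac12(\pi+\pi_E)$. Let $x_t$ and $y_t$ be the densities of $\pi(s_t)$ and $\pi_E(s_t)$ relative to this policy, evaluated at $a_t$. The trajectory densities are $\Lambda_t=\prod_{i\le t}x_i$ and $\Lambda^E_t=\prod_{i\le t}y_i$, with $\Lambda^E_{-1}=1$.

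Fix $b\in(0,1]$ and define
$$\Gamma_{-1}=b,\qquad\Gamma_t=\min\{\Gamma_{t-1}x_t,\Lambda_t^E\},\qquad D_t=b-\mathbb E\Gamma_t.$$
By induction, $\Gamma_t\le\min\{b\Lambda_t,\Lambda_t^E\}$. Also, $x_t$ has conditional mean one. Therefore
$$\mathbb E(b\Lambda_t-\Lambda_t^E)_+\le D_t,\qquad D_t-D_{t-1}=\mathbb E(\Gamma_{t-1}x_t-\Lambda_t^E)_+.\tag{9}$$

Put $u=1-\eta$, $\Psi_t=\mathbb EM_u(\Gamma_t,\Lambda_t^E)$ and $\ell_t=\ell^\beta(\pi(s_t),\pi_E(s_t))$. We use two properties of the power mean:
$$M_u(x,y)\ge M_u(\min\{x,y\},y)+u(x-y)_+,$$
$$M_u(xx',yy')=M_u(x,y)\,M_{u'}(x',y'),\qquad u'=ux^\beta/M_u(x,y)^\beta.$$
The first follows from $M_u\ge ux+(1-u)y$. The second is direct, with $u'$ arbitrary if $x=y=0$.

Given the past and $s_t$, the mean of $M_{u'}(x_t,y_t)$ is at most $1+\ell_t$ for every $u'\in[0,1]$. Moreover, $M_u(\Gamma_{t-1},\Lambda^E_{t-1})\le\Lambda^E_{t-1}$. Hence
$$\Psi_t+u(D_t-D_{t-1})\le\mathbb EM_u(\Gamma_{t-1}x_t,\Lambda^E_{t-1}y_t)\le\Psi_{t-1}+\mathbb E_{\pi_E}\ell_t.$$
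Let $S_t=\sum_{i\le t}\mathbb E_{\pi_E}\ell_i$, so that $\sum_t\gamma^tS_t=H^2L$. Summing the last display gives
$$uD_t\le S_t+M_u(b,1)-\Psi_t.\tag{10}$$

*Proof of (7).* Take $b=1$. By (9), $D_t$ bounds the total variation between the two trajectory laws up to time $t$. So $\mathrm{Gap}(\pi)\le\sum_t\gamma^tD_t$. Since $M_u(x,y)\ge\eta^{1/\beta}y$, we have $1-\Psi_t\le\log(1/\eta)/\beta$. Now sum (10) with weights $\gamma^t$.

*Proof of (8).* Take $b=1-\eta$. Jensen's inequality and convexity give
$$\Psi_t\ge M_u(b-D_t,1)\ge M_u(b,1)-F_u(b,1)D_t.$$
Since $M_u(b,1)^{\beta-1}\ge\eta$, we have $F_u(b,1)\le b^{\beta-1}/\eta\le\eta$. Thus (10) yields $(1-2\eta)D_t\le S_t$.

Let $T$ be the first time at which $y_t=0$. By (9), $\mathbb P_\pi(T\le t)\le D_t/b$.

The function $A(s,a)=V^{\pi_E}(s)-Q^{\pi_E}(s,a)$ is nonnegative and has mean zero under $\pi_E(s)$. So $A(s_t,a_t)=0$ almost surely for $t<T$. Telescoping gives
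$$J_{\pi_E}-J_\pi=\mathbb E_\pi\sum_t\gamma^tA(s_t,a_t).$$
Given the trajectory up to $(s_T,a_T)$, the terms with $t\ge T$ have expected sum $\gamma^T\big(V^{\pi_E}(s_T)-Q^\pi(s_T,a_T)\big)\le\gamma^TH$. Therefore
$$J_{\pi_E}-J_\pi\le H\,\mathbb E_\pi\gamma^T=\sum_t\gamma^t\,\mathbb P_\pi(T\le t)\le\frac{H^2L}{(1-\eta)(1-2\eta)}.\qquad∎$$

*Proof of Theorem 4.2.* Apply Lemma A.5 with $(c,B)=(2,\beta)$ to a policy attaining $\alpha$. As $\ell^\beta$ is $1$-Lipschitz, the loss $L$ of $\hat\pi$ satisfies
$$L\le(2+C\eta)(\epsilon+\alpha)+C\eta^{-9}\beta d/N.$$
Part (a) follows from (8), because $\beta\le C\eta^{-2}$.

For part (b), first suppose $\eta^4\sqrt{N/(Hd)}\ge2$. Then both $\eta^{-9}H^2\beta d/N$ and $H\log(1/\eta)/\beta$ are at most $\eta^{-5}H^{3/2}\sqrt{d/N}$, and (7) gives the claim. Otherwise $\eta^{-5}H^{3/2}\sqrt{d/N}\ge H/2$, and the claim follows from $\mathrm{Gap}\le H$. ∎

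### A.3 Proof of Proposition 4.1

Write $\hat Y(\pi',\pi)$ for the empirical average in (3), and let $\kappa=8\epsilon+10Bd/N$. With $\lambda=1/(10B)$, Lemma A.2(4) gives $|\lambda Y|\le1$ and $\mathbb E_p[Y-\lambda Y^2]\ge\frac12\ell(p',p)$. The exponential moment argument of Lemma A.5 then shows that, with probability at least $1-\delta$,
$$\tfrac12\,\mathbb E_{\bar\rho}\,\ell(\pi'(s),\pi_E(s))\le\hat Y(\pi',\pi_E)+\kappa\qquad\text{for all }\pi'\in\Pi.$$
By antisymmetry, $\max_{\pi'}\hat Y(\pi_E,\pi')\le\kappa$. The definition of $\tilde\pi$ gives $\hat Y(\tilde\pi,\pi_E)\le\kappa$, so the mean loss of $\tilde\pi$ is at most $4\kappa$. Lemma A.6 with $\eta=\frac1{10}$ gives the bounds on the return, as in Appendix A.2. ∎

### A.4 Proof of Theorem 4.3

In each part, we draw the expert uniformly from the class.

In (a) and (b), the adversary rewrites every sample at a state $x$ of mass $\epsilon'<\epsilon$, and does nothing if this would exceed its budget. The latter event has probability tending to zero, and all errors are bounded. So in the limit we may assume that the rewriting always takes place.

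**Part (a).** At every step, the state is $x$, $y$ or $z$ with probabilities $\epsilon',\epsilon',1-2\epsilon'$, regardless of the action. For $i\in[K]$ and $j\in\{1,2\}$, the policy $\pi_{ij}$ plays $i$ at $x$, $j$ at $y$ and $1$ at $z$.

The adversary replaces $(x,i)$ by $(y,3-j)$. The data, and hence the output, are then independent of $(i,j)$. By Jensen's inequality, any fixed output has average error
$$\epsilon'\,\mathbb E_i(1-\hat\pi(i|x))^2+\epsilon'\,\mathbb E_j(1-\hat\pi(j|y))^2\ge\epsilon'\big[(1-\tfrac1K)^2+\tfrac14\big].$$
For a member of $\Pi$, the left side equals $\epsilon'(1-\frac1K+\frac12)$. Let $\epsilon'\uparrow\epsilon$.

**Trap MDPs.** Parts (b) and (c) use the following construction. At a state in the support of $\mu_0$, an action in the expert's support earns reward one and redraws the state from $\mu_0$. Any other action earns zero and leads to an absorbing state without reward. The expert is optimal, and its state distribution is $\mu_0$.

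Suppose a policy leaves the expert's support with probability $h$ under $\mu_0$. Its return solves $J=(1-h)(1+\gamma J)$, so its sub-optimality is
$$\frac{H^2h}{1+\gamma Hh}.\tag{11}$$

**Part (b).** Let $m=\lfloor1/\epsilon\rfloor+1$ and $\epsilon'=1/m$, so that $\epsilon-\epsilon^2\le\epsilon'<\epsilon$. The action set is $[m]$. The law $\mu_0$ gives mass $\epsilon'$ to $x$ and mass $(1-\epsilon')/m$ to each of $y_1,\dots,y_m$.

The expert is indexed by $(i,j_1,\dots,j_m)\in[m]^{m+1}$. It plays $i$ at $x$ and is uniform on $[m]\setminus\{j_l\}$ at $y_l$. The adversary replaces each $(x,i)$ by $(y_l,j_l)$, with a fresh uniform $l$. The resulting pairs are i.i.d. uniform on $\{y_1,\dots,y_m\}\times[m]$, whatever the expert.

For a fixed output,
$$h=\epsilon'(1-\hat\pi(i|x))+\frac{1-\epsilon'}m\sum_l\hat\pi(j_l|y_l).$$
Its mean over the expert is $2\epsilon'(1-\epsilon')$. The indices are independent and $\mathbb E\hat\pi(j_l|y_l)^2\le1/m$, so each of the two terms has variance at most $\epsilon'^2$. Hence $\mathbb Eh^2\le6\epsilon'^2$. The mean of (11) is therefore at least
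$$H^2(\mathbb Eh-H\,\mathbb Eh^2)\ge H^2(2\epsilon'-8H\epsilon'^2)\ge2H^2\epsilon(1-5H\epsilon).$$

**Part (c).** Let $\mu_0$ give mass $\omega=\min\{1/(2N),1/(Hn)\}$ to each of $n$ states, and the rest to one further state. The class contains all deterministic choices between two actions on the $n$ states, with a fixed action elsewhere.

Each of these states is absent from the data with probability at least $\frac12$. On that event, the learner errs there with average probability $\frac12$. Their total contribution $h'$ to $h$ thus satisfies $\mathbb Eh'\ge n\omega/4$ and $h'\le1/H$. Since (11) increases in $h$, it is at least $H^2h'/2$. Its mean is at least $H^2n\omega/8$, which gives the claim.

**Part (d).** Let $\omega=\frac18\min\{1,\sqrt{Hn/N}\}$. The initial state is uniform on $x_1,\dots,x_n$. For $v\in\{\pm1\}^n$, the expert plays action $1$ at $x_l$ with probability $p_l=\frac12+v_l\omega$, and plays action $0$ otherwise and at all other states.

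Action $1$ at $x_l$ leads to an absorbing state $z_l$ with probability $1/(4p_l)\in[\frac13,1]$. Every other transition from $x_l$ leads to an absorbing state $z_0$. The expert's state distribution is then independent of $v$, with mass $1/(Hn)$ at each $x_l$.

Flipping one coordinate of $v$ changes the law of the data by Kullback–Leibler divergence at most
$$\frac N{Hn}\cdot\frac{4\omega^2}{1/4-\omega^2}\le\frac12.$$
By Pinsker's inequality, the total variation is at most $\frac12$. The two values of $p_l$ are $2\omega$ apart, so $\hat p_l=\hat\pi(1|x_l)$ satisfies $\mathbb E|\hat p_l-p_l|\ge\omega/2$.

Comparing the visitation of the pairs $(x_l,1)$ and of the states $z_l$ gives
$$\mathrm{Gap}(\hat\pi)\ge\frac H{2n}\sum_l\Big(1-\gamma+\frac\gamma3\Big)|\hat p_l-p_l|\ge\frac H{6n}\sum_l|\hat p_l-p_l|.$$
The mean is at least $H\omega/12$, as claimed. ∎

### A.5 Continuous action spaces

Let $\mathcal A$ be a Borel space. Define $\ell^\beta$ by integrating $M_u$ of the two densities. The Lipschitz bounds of Lemma A.1 and the proof of Lemma A.6 are unchanged. Neither loss increases when a common Markov kernel is applied to both arguments, because $\mathrm{TV}$ and the power-mean functionals $\phi_u$ are $f$-divergences.

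Let $\bar\pi$ be the uniform average of the policies in $\Pi$. Their densities relative to $\bar\pi(s)$ form a jointly measurable vector in $[0,|\Pi|]^\Pi$. Partition this cube into finitely many cells of side at most $1/N$. Replace each action by the cell containing its density vector, and run the algorithm on these finitely many actions. This does not increase $\mathrm{TV}(\pi(s),\pi_E(s))$ for any $\pi\in\Pi$.

To execute a cell at $s$, draw an action from $\bar\pi(s)$ conditioned on that cell, or from $\bar\pi(s)$ itself if the cell is null. Coarsening a policy $\pi\in\Pi$ and then executing it in this way changes its density by at most $1/N$. The result is within $1/(2N)$ of $\pi(s)$ in total variation.

By data processing and the Lipschitz bounds, Lemma A.5 holds for the executed policy with an additional term $1/N$. This is absorbed by the term in $d/N$, so Theorems 4.1 and 4.2 hold as stated. ∎
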